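# The minimax batch size of a stochastic Metropolis-Hastings step: A square-root law for surrogate Gibbs-posteriors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Evaluating the Metropolis-Hastings step on a mini-batch turns the target of a Markov chain into a surrogate posterior. We determine how well such a surrogate can concentrate, over all losses, priors and correction terms. In regression over Hölder or hierarchical classes, the minimax rate $\delta_n$ is attainable if and only if the batch size under the target is at least of order $n\delta_n$. This is the geometric mean of sample size and effective dimension. We also find the exact trade-off between accuracy, batch size and number of iterations when batches are proposed blindly, as in stochastic MALA. For a chain of this kind, no correction term raises the effective sample size above the order of the batch size in polynomial time. In particular, the corrected stochastic MALA needs exponentially many iterations to converge. The upper bounds follow from a PAC-Bayes oracle inequality for a multi-stage correction. For deep neural networks it yields the optimal rate and the optimal batch size up to logarithmic factors.

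## 1 Introduction

For large samples, the expensive part of a Metropolis-Hastings (MH) algorithm is the acceptance probability, which involves every observation. A stochastic MH step evaluates it on a mini-batch. The batch then becomes part of the state, and the chain targets a *surrogate posterior*. How small can the batch be if this surrogate is to be as accurate as the full posterior?

Bardenet et al. (2017, Section 6.1) argued heuristically that naive subsampling reduces the effective sample size to the batch size. Bieringer et al. (2023) added a correction term to the batch risk and proved an oracle inequality with the full sample size for the resulting surrogate. They concluded that the conjectured loss is avoidable, but left open the convergence of their corrected stochastic MALA (csMALA).

We answer the question for all corrections at once. Consider a class of regression functions with metric entropy of order $\delta^{-\gamma}$ and minimax rate $\delta_n=n^{-1/(2+\gamma)}$. For a Hölder ball of smoothness $\beta$ in dimension $d$ we have $\gamma=d/\beta$. Among all surrogate posteriors whose batch has expected size at most $m$, the best contraction rate is
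$$\delta_n+m^{-1/(1+\gamma)},$$
without logarithmic factors. Thus a batch can be worth much more than $m$ observations. The full rate is reached exactly at $m\asymp n\delta_n=\sqrt{nD_n}$, where $D_n=n\delta_n^2$ is the effective dimension.

The answer changes if batches of expected size $m$ are proposed without looking at the data. With $T\le e^m$ iterations, the contraction rate cannot be better than
$$\delta_n+\min\big\{m^{-1/(2+\gamma)},(m\log T)^{-1/(2+2\gamma)}\big\},$$
and $O(\log n)$ consecutive chains attain this rate. Hence the conjecture is true for every correction term as long as $\log T\le m^{\gamma/(2+\gamma)}$. This is consistent with the oracle inequality of Bieringer et al. (2023), because the target of csMALA uses at least a quarter of the sample on average, however small the proposed batches are.

The lower bounds rest on one property. If an observation is not in the batch, it enters the surrogate posterior only through the normalizing constant. The upper bounds come from a sequence of Gibbs-posteriors, each of which uses a draw from its predecessor as a control variate. This construction applies to any prior on uniformly bounded functions.

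**Related literature.** The augmented target goes back to Andrieu & Roberts (2009) and, for subsampling, to the Firefly algorithm of Maclaurin & Adams (2014). We use their product representation, and a thinning step as in Zhang & De Sa (2019). Wu et al. (2022) approximate a tempered posterior with a stochastic MH step, and Quiroz et al. (2019) use control variates computed from the full sample.

Closest to our construction is the work of Zhao & Tang (2026), who use loss differences as control variates and refine the reference point in stages. They treat a fixed dimension, and their approximation of the untempered posterior uses a full-sample subgradient. These works give sufficient batch sizes for particular methods.

Johndrow et al. (2020) prove nearly linear lower bounds on the total cost of approximating the true posterior. Zhang et al. (2020) bound the batch size of exact stateless MH algorithms with a given spectral gap. Our lower bounds allow any target and only ask that it concentrates near the truth. Their proof combines a hypercube argument in the style of Assouad (see Tsybakov, 2009) with a derivative bound reminiscent of the formula of Russo (1981). The PAC-Bayes technique follows Catoni (2007).

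**Organization.** Section 2 defines the class of methods and discusses csMALA. Section 3 contains the main results, which are applied to neural networks in Section 4. Section 5 concludes. The proofs are collected in Section 6.

## 2 Batch-wise posteriors for regression

We observe i.i.d. copies $\mathcal D_n=(X_i,Y_i)_{i\in[n]}$ of $(X,Y)\in[0,1]^d\times\mathbb R$, where $Y=f(X)+\varepsilon$ and $[n]=\{1,\dots,n\}$.

**Assumption A.** For some $C_f\ge1$ and $\sigma>0$ we have $\|f\|_\infty\le C_f$ and $\mathbb E[\varepsilon^2\mid X]\le\sigma^2$. Conditionally on $X$, the noise $\varepsilon$ is symmetric.

The norms of $L^2(\mathbb P^X)$ and $L^1(\mathbb P^X)$ are $\|\cdot\|$ and $\|\cdot\|_1$. For $S\subseteq[n]$ we write
$$\mathcal D_S=(X_i,Y_i)_{i\in S},\qquad \|h\|_S^2=\frac1{|S|}\sum_{i\in S}h(X_i)^2,\qquad \mathrm{Ber}_\rho(S)=\rho^{|S|}(1-\rho)^{n-|S|}.$$
Total variation distance and Kullback-Leibler divergence are denoted by $\mathrm{TV}$ and $\mathrm{KL}$. Parameter spaces are standard Borel and all kernels are measurable.

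### 2.1 Targets of a stochastic MH step

**Definition 1.** A *batch-wise posterior* is a distribution of a parameter $\theta$ and a batch $S\subseteq[n]$ of the form
$$\Pi(d\theta,S\mid\mathcal D_n)=\frac{W_S(d\theta\mid\mathcal D_S)}{Z(\mathcal D_n)},\tag{1}$$
with finite measures $W_S(\cdot\mid\mathcal D_S)$ and a normalizing constant $Z(\mathcal D_n)>0$.

A *scheme* with $K$ stages successively draws $(\theta_t,S_t)\sim\Pi_t(\cdot\mid\theta_{<t},\mathcal D_n)$, where $\Pi_t$ is a batch-wise posterior for each value of $\theta_{<t}=(\theta_1,\dots,\theta_{t-1})$. It returns an estimator $\hat f\in L^2(\mathbb P^X)$ that is a function of $\theta_1,\dots,\theta_K$. Its *batch size* is $\mathbb E\sum_t|S_t|$.

Formula (1) says that the unnormalized target can be evaluated on the batch. The case $K=1$ is that of a single chain. With a prior $\pi$ on functions $f_\theta$ and $\ell_i(\theta)=(Y_i-f_\theta(X_i))^2$, stochastic MALA and csMALA correspond to
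$$W_S=\mathrm{Ber}_\rho(S)\,e^{-\frac{\lambda}{n\rho}\sum_{i\in S}\ell_i}\,\pi\qquad\text{and}\qquad W_S=(1-\rho)^{n-|S|}\,e^{-\frac\lambda n\sum_{i\in S}\ell_i}\,\pi,\tag{2}$$
respectively. Since $\theta$ may contain auxiliary variables, the definition covers every pseudo-marginal algorithm whose nonnegative likelihood estimate is computed from the batch.

Statistics precomputed from the whole sample are excluded. Some such restriction is necessary, since otherwise a point mass at a minimax estimator would have batch size zero. Algorithms that attach the batch to a transition rather than to the state, as in Zhang et al. (2020), are also outside our scope.

### 2.2 Blind batches

Suppose that the initial batch and all proposed batches of a chain have law $\mathrm{Ber}_\rho$ given the data. The batch of the $T$-th state is one of these $T$ batches. It therefore equals $S$ with probability at most $T\,\mathrm{Ber}_\rho(S)$. Our lower bounds use only this property.

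**Definition 2.** A *blind implementation* of a scheme consists of $\rho_t\in[0,1)$, $T_t\in\mathbb N$ and distributions $Q_t(\cdot\mid\theta_{<t},\mathcal D_n)$ of $(\theta_t,S_t)$ such that
$$Q_t(S_t=S\mid\theta_{<t},\mathcal D_n)\le T_t\,\mathrm{Ber}_{\rho_t}(S)\qquad\text{for all }S\subseteq[n].$$
It has *budget* $(m,\kappa)$ if $n\sum_t\rho_t\le m$ and $\sum_t\log T_t\le\kappa$. It is *accurate* if $\sum_t\mathbb E\,\mathrm{TV}(Q_t,\Pi_t)\le1/4$, where $\theta_{<t}$ is drawn from the scheme.

For one chain, accuracy means that the pair $(\theta,S)$ is close to equilibrium after $T\le e^\kappa$ iterations. The starting value and the proposals for $\theta$ are arbitrary and may use all data. Uniform batches of a fixed size $k$ are covered after multiplying $T$ by $n+1$, because $k$ is a mode of the binomial law with parameters $n$ and $k/n$.

### 2.3 The corrected stochastic MALA

**Proposition 3.** *Grant Assumption A. Let $\|f_\theta\|_\infty\le C_f$ for all $\theta$ and $\lambda\le n/(8C_f^2+8\sigma^2)$. On the event $\{\sum_i\varepsilon_i^2\le4\sigma^2n\}$, the csMALA target $\Pi$ from (2) satisfies $\int|S|\,d\Pi\ge n/4$ for every $\rho$. If $\rho\le1/10$, then on this event the law $Q$ of the $T$-th state of csMALA satisfies*
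$$\mathrm{TV}(Q,\Pi)\ge1-e^{-n/200}-Te^{-n/50}.$$

The event has probability tending to one, and the range of $\lambda$ contains the one analyzed by Bieringer et al. (2023). The proposition concerns the target in their theorems. Their simulations use restarts and an adaptively reweighted correction. With any fixed weight, the target is still of the form (1).

## 3 Minimax rates and oracle inequality

### 3.1 Minimax rates

A *cube* of dimension $D$, height $a$ and constant $c_1>0$ is a family
$$f_\omega=\sum_{k=1}^D\omega_k\psi_k,\qquad\omega\in[0,1]^D,$$
where $0\le\psi_k\le a$, $\|\psi_k\|_1\ge c_1a/D$, and the sets $E_k=\{\psi_k>0\}$ are disjoint.

**Assumption B.** The design is uniform on $[0,1]^d$, and $\mathcal H$ is a class of functions bounded by $C_f$. There are $\gamma,a_0,c_1,C_1>0$ such that:

(a) For every $\delta\in(0,1]$, $\mathcal H$ contains a $\delta$-net for $\|\cdot\|$ with at most $\exp(C_1\delta^{-\gamma})$ elements.

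(b) For every $a\in(0,a_0]$, $\mathcal H$ contains a cube of height $a$, constant $c_1$ and dimension $D\ge c_1a^{-\gamma}$.

We say that a scheme *attains the radius* $\delta$ if $\mathbb P(\|\hat f-f\|\le\delta)\ge1/2$, where the probability refers to the data and the posterior draws.

Let $\delta^*(n,m)$ be the infimum of the radii attained by schemes with batch size at most $m$. Let $\delta^*(n,m,\kappa)$ be the infimum of the radii attained by schemes that have an accurate blind implementation with budget $(m,\kappa)$. In both cases the requirements must hold for all $f\in\mathcal H$ and all noise distributions satisfying Assumption A.

**Theorem 4 (Minimax rates of surrogate posteriors).** *Grant Assumption B and set $\delta_n=n^{-1/(2+\gamma)}$. The following holds with constants depending only on those in Assumptions A and B.*

*(a) For $1\le m\le n$,*
$$\delta^*(n,m)\asymp\delta_n+m^{-1/(1+\gamma)}.$$
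*The same is true if only schemes with one stage are allowed.*

*(b) For $1\le\kappa\le m\le n/2$,*
$$\delta^*(n,m,\kappa)\asymp\delta_n+\min\big\{m^{-1/(2+\gamma)},(m\kappa)^{-1/(2+2\gamma)}\big\}.$$
*The upper bound is attained by $O(\log n)$ consecutive MH chains with independent proposals.*

For $\kappa\le m^{\gamma/(2+\gamma)}$ the rate in (b) is $\delta_m$, so the effective sample size is of the order of the batch size. At $\kappa=m$ it agrees with the rate in (a).

The lower bounds also limit uncertainty quantification. Suppose a credible ball has posterior mass at least $3/4$, and that with probability at least $2/3$ it contains $f$ and has diameter at most $\delta$. Then the scheme attains the radius $\delta$. The bounds do not concern the posterior mean, which averages over batches.

Theorem 4 takes the worst case over the noise. The thresholds for the full rate hold for each fixed *regular noise*. By this we mean that $\varepsilon$ is independent of $X$ and has a positive, symmetric, absolutely continuous density $\varphi$ whose score $s=-\varphi'/\varphi$ satisfies $\mathbb E[s(\varepsilon)^2]<\infty$. Gaussian noise is an example.

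**Corollary 5.** *Grant Assumption B, and fix a regular noise and $C>0$. There is $c>0$ such that for large $n$, every scheme attaining the radius $C\delta_n$ for all $f\in\mathcal H$ has the following properties.*

*(a) Its batch size is at least $cn\delta_n$ for some $f\in\mathcal H$.*

*(b) If a blind implementation with budget $(n\rho,\kappa)$ and $\rho\le c$ is accurate for all $f\in\mathcal H$, then*
$$\kappa\ge c\,\frac{n\delta_n^2}{\rho\vee\delta_n}.$$

### 3.2 The lower bound

All these lower bounds follow from a non-asymptotic inequality, which holds for any design. Set $J(A)=\mathbb E[s(\varepsilon)^2\mathbf 1_{\{|s(\varepsilon)|>A\}}]$.

**Theorem 6.** *Let the noise be regular, and let $(f_\omega)$ be a cube of dimension $D$, height $a$ and constant $c_1$. Suppose that a scheme satisfies $\mathbb P_\omega(\|\hat f-f_\omega\|_1\le c_1a/60)\ge1/2$ for all $\omega$. Let $A\ge0$.*

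*(a) If its batch size is at most $m$ for all $\omega$, then*
$$\frac D{30a}\le3Am+\sqrt{J(A)nD}.$$

*(b) If it has a blind implementation with budget $(m,\kappa)$, $m\le n/2$, that is accurate for all $\omega$, then*
$$\frac D{30a}\le2A\sqrt{mD}+14A\sqrt{\kappa(m+\kappa)}+\sqrt{J(A)nD}.$$

For $D=1$, part (a) shows that even the estimation of a constant at rate $n^{-1/2}$ requires a batch size of order $\sqrt n$.

### 3.3 Oracle inequality

Let $\pi$ be any prior on functions with $\|f_\theta\|_\infty\le C_f$. The PAC-Bayes benchmark at inverse temperature $\lambda$ is
$$r(\lambda)=\inf_\nu\Big\{2\int\|f_\theta-f\|^2\,\nu(d\theta)+\frac4\lambda\mathrm{KL}(\nu\mid\pi)\Big\},$$
where $\nu$ ranges over probability measures. We use the Huber loss with threshold $M=2C_f+2\sigma$. That is, $L(x)=x^2/2$ for $|x|\le M$ and $L(x)=M|x|-M^2/2$ otherwise.

For $\lambda\ge1$ set $K=1+\lfloor\log_4\lambda\rfloor$ and $\lambda_t=4^{t-K}\lambda$. Choose disjoint blocks $I_t\subseteq[n]$ of size $N_t=\lfloor2^{t-K-1}n\rfloor$. Stage $t$ uses the pilot $g_{t-1}=f_{\theta_{t-1}}$, with $g_0=0$. Put $u_i=0$ for $i\notin I_t$ and
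$$u_i(\theta)=\frac{\lambda_t}{N_t}\Big(M|f_\theta-g_{t-1}|(X_i)+L\big(Y_i-g_{t-1}(X_i)\big)-L\big(Y_i-f_\theta(X_i)\big)\Big),\qquad i\in I_t.$$
These numbers are nonnegative because $L$ is $M$-Lipschitz. For $\rho_t\in[0,1)$ define
$$W_{t,S}(d\theta)=e^{-\lambda_tM\|f_\theta-g_{t-1}\|_1}\prod_{i\in S}\Big(\frac{e^{u_i(\theta)}}{1-\rho_t}-1\Big)\,\pi(d\theta),\qquad\hat f=f_{\theta_K}.\tag{3}$$
The first factor is the correction term. It involves no data, but it requires the design distribution. The default choice is $\rho_t=0$.

**Theorem 7 (Oracle inequality with small batches).** *Under Assumption A and for $1\le\lambda\le n/(66M^2)$, the scheme (3) satisfies*
$$\mathbb E\|\hat f-f\|^2\le r(\lambda)\qquad\text{and}\qquad\mathbb E\sum_t|S_t|\le15M\lambda\sqrt{r(\lambda)}+8MC_f+n\sum_t\rho_t.$$

For $\lambda\asymp n$, the fraction of the sample in the batch is thus at most of the order of the error bound $\sqrt{r(\lambda)}$, up to $O(1/n)$. The batch size need not be tuned, since it shrinks when $f$ is easy to estimate.

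The stages can be merged into one. The next lemma is an existence statement, which we use for Theorem 4(a).

**Lemma 8.** *Let $\pi$ have finite support and let all $\rho_t>0$. There is a batch-wise posterior with parameter $(\theta_t,S_t)_{t\le K}$ and batch $\bigcup_tS_t$, whose weights also depend on a seed $U\sim\mathcal U([0,1])$, with the following property. For every data set, its average over $U$ is within total variation distance $1/(4n)$ of the law of the scheme (3).*

### 3.4 A sampler for unknown design

The integral in (3) may be unknown or expensive. It can be avoided by clipping the increments, if the error is measured in $L^1$. The lower bounds remain valid for this loss, since Theorem 6 is stated in $L^1$.

For $0<b\le C_f$ set
$$K=1+\lceil\log_2(C_f/b)\rceil,\qquad b_t=2^{K-t}b,\qquad\lambda_t=2^{t-K}\lambda,$$
and choose blocks as before. Starting from $g_0=0$, let $h_\theta$ be the pointwise projection of $f_\theta$ onto $[g_{t-1}-b_t,g_{t-1}+b_t]$. Put $u_i=0$ for $i\notin I_t$ and
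$$u_i(\theta)=\frac{\lambda_t}{N_t}\Big(2Mb_t+L\big(Y_i-g_{t-1}(X_i)\big)-L\big(Y_i-h_\theta(X_i)\big)\Big),\qquad i\in I_t.$$
The scheme is
$$W_{t,S}(d\theta)=\prod_{i\in S}\big(e^{u_i(\theta)}-1\big)\,\pi(d\theta),\qquad g_t=h_{\theta_t},\qquad\hat f=g_K.\tag{4}$$

**Algorithm 1** (one iteration in stage $t$, for a prior density $\pi$ and a proposal density $q$).

1. Select each $i\in I_t$ independently with probability $\bar p=1-e^{-3M\lambda b/N_t}$.
2. Keep each selected index independently with probability $(1-e^{-u_i(\theta)})/\bar p$. Call the resulting batch $S$.
3. Draw $\theta'\sim q(\cdot\mid\theta)$ and accept it with probability
$$1\wedge\frac{\pi(\theta')q(\theta\mid\theta')}{\pi(\theta)q(\theta'\mid\theta)}\prod_{i\in S}\frac{e^{u_i(\theta')}-1}{e^{u_i(\theta)}-1}.$$

**Theorem 9.** *Under Assumption A and for $2C_f/b\le\lambda\le n/(66M^2)$, the scheme (4) satisfies*
$$\mathbb E\|\hat f-f\|_1\le\frac b2+\frac{K\,r(\lambda)}{2b}.$$
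*Algorithm 1 leaves $\Pi_t$ invariant and reads at most $3M\lambda b$ observations per iteration on average. If $\|f_\theta-f_{\theta'}\|_{I_t}^2\le b/(2M\lambda)$, its probability of accepting $\theta'$, averaged over $S$, is at least half that of the full-data MH step for the $\theta$-marginal of $\Pi_t$.*

The batches are not blind, because the thinning in step 2 uses the data.

## 4 Application to Bayesian neural networks

Consider the hierarchical class of Schmidt-Hieber (2020). It consists of compositions $f=F_p\circ\dots\circ F_0$ on $[0,1]^d$. Each component of $F_i$ depends on at most $t_i$ of its $d_i$ arguments and lies in a Hölder ball of smoothness $\beta_i$ and radius $C_f$. Put $\beta_i^*=\beta_i\prod_{l>i}(\beta_l\wedge1)$.

**Lemma 10.** *For the uniform design, Hölder balls satisfy Assumption B with $\gamma=d/\beta$. If $t_i\le\min(d_0,\dots,d_i)$ for all $i$ and $C_f$ is sufficiently large, the hierarchical class satisfies it with $\gamma=\max_it_i/\beta_i^*$.*

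The critical batch size for Hölder balls is therefore $n^{(\beta+d)/(2\beta+d)}$. For hierarchical classes its exponent depends only on the intrinsic dimensions $t_i$ and the smoothness indices.

Now let $\pi$ be the width-adaptive prior of Bieringer et al. (2023, Section 4.3). It is supported on clipped, fully connected ReLU networks of depth $C\log n$, with a geometric prior on the width and uniform weights in a range that is polynomial in $n$. Set
$$\bar\delta_n=\big((\log n)^3/n\big)^{1/(2+\gamma)}.$$
In the proofs of their rate results, these authors derive the following fact from Kohler & Langer (2021). If the depth constant and the weight range are large enough, then for every $f$ in the hierarchical class there is a distribution $\nu$ such that, uniformly in $f$,
$$\int\|f_\theta-f\|^2\,\nu(d\theta)+\frac1n\mathrm{KL}(\nu\mid\pi)\lesssim\bar\delta_n^2.\tag{5}$$

**Corollary 11.** *With this prior, $\lambda=n/(66M^2)$ and $\rho_t=0$, the scheme (3) satisfies, for large $n$ and uniformly over the hierarchical class,*
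$$\mathbb E\|\hat f-f\|^2\lesssim\bar\delta_n^2\qquad\text{and}\qquad\mathbb E\sum_t|S_t|\lesssim n\bar\delta_n.$$
*In the setting of Lemma 10 and Theorem 4, every scheme attaining a radius of order $\bar\delta_n$ has worst-case batch size at least of order $n\bar\delta_n/(\log n)^3$.*

*The scheme (4) with $b=\bar\delta_n\sqrt{\log n}$ satisfies $\mathbb E\|\hat f-f\|_1\lesssim b$, and Algorithm 1 reads $O(nb)$ observations per iteration on average.*

The scheme (3) uses only upper bounds on the parameters of the class. Both its error and its batch size adapt to the unknown $\gamma$.

## 5 Conclusion

A stochastic MH step can retain the minimax rate $\delta_n$ exactly when the fraction of the sample in the batch is at least of order $\delta_n$. For a single chain with small blind batches, the same rate requires a number of iterations that is exponential in a power of $n$, whatever correction is used. Algorithm 1 avoids this restriction by letting the data thin the batch.

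Our upper bounds concern the target and the amount of data per iteration. We do not bound the mixing time of Algorithm 1. Its acceptance guarantee needs small steps, so we do not claim a reduction of the total cost. It also remains open whether one chain can attain the whole trade-off in Theorem 4(b), and whether Theorem 7 has an $L^2$ analogue for unknown designs.

## 6 Proofs

After Proposition 3 we prove the lower bound, Theorem 6, using a derivative bound (Lemma 12). A PAC-Bayes bound (Lemma 13) then gives Theorem 7. Theorem 4 follows from these two theorems and Lemma 8. The last two subsections treat Theorem 9 and Section 4.

### 6.1 Proof of Proposition 3

Given $\theta$, the events $\{i\in S\}$ are independent under $\Pi$, with probabilities
$$\frac1{1+(1-\rho)e^{\lambda\ell_i(\theta)/n}}\ge\frac12-\frac{\lambda\ell_i(\theta)}{4n}.$$
Since $\ell_i(\theta)\le8C_f^2+2\varepsilon_i^2$, their sum is at least $n/4$. Hoeffding's inequality gives $\Pi(|S|\le n/5)\le e^{-n/200}$. For $\rho\le1/10$ it also gives $Q(|S|>n/5)\le Te^{-n/50}$. ∎

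### 6.2 Proof of Theorem 6

Call a sequence of Markov kernels $\Pi_t(\cdot\mid\theta_{<t},\mathcal D_n)$ *ordered* if the following holds for all $t$, $i$ and $\theta_{<t}$. Whenever two data sets differ only in $Y_i$, one of the two restrictions of $\Pi_t$ to $\{i\notin S_t\}$ dominates the other setwise. Every scheme is ordered, because by (1) these restrictions are proportional.

Given numbers $\rho_t\in[0,1)$, define
$$\bar\rho=1-\prod_t(1-\rho_t),\qquad S=\bigcup_tS_t,\qquad p_{t,i}=\Pi_t(i\in S_t\mid\theta_{<t},\mathcal D_n).$$
With $s_A=s\mathbf 1_{\{|s|\le A\}}$, define further
$$\Delta_i(\mathcal D_n)=\sum_t\mathbb E\big[|p_{t,i}-\rho_t|\bigm|\mathcal D_n\big],\qquad V_k=\sum_i\psi_k(X_i)s_A(\varepsilon_i)(\mathbf 1_{\{i\in S\}}-\bar\rho).$$

**Lemma 12.** *Let the kernels be ordered and let $h=h(\theta_1,\dots,\theta_K)$ take values in $[0,1]$. Then $\mathbb E_\omega h$ is absolutely continuous in $\omega_k$, and almost everywhere*
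$$|\partial_k\mathbb E_\omega h|\le B_k(\omega):=\frac1{1-\bar\rho}\,\mathbb E_\omega\Big[2Aa\sum_i\mathbf 1_{E_k}(X_i)\Delta_i+|V_k|\Big]+a\sqrt{J(A)\,n\,\mathbb P^X(E_k)}.$$

*Proof.* Let $G_i(\mathcal D_n)=\mathbb E[h\mathbf 1_{\{i\notin S\}}\mid\mathcal D_n]$. We first show that for data sets differing only in $Y_i$,
$$|G_i(\mathcal D_n)-G_i(\mathcal D_n')|\le\Delta_i(\mathcal D_n)+\Delta_i(\mathcal D_n').\tag{6}$$
Let $\mu_t$ and $\mu_t'$ be the two kernels restricted to $\{i\notin S_t\}$. For each history let $\nu_t$ be the smaller of them. By the ordering, $\mu_t-\nu_t$ is a positive kernel with mass at most
$$|p_{t,i}-p_{t,i}'|\le|p_{t,i}-\rho_t|+|p'_{t,i}-\rho_t|.$$
Consider the telescoping sum
$$\bigotimes_t\mu_t-\bigotimes_t\nu_t=\sum_t\nu_1\otimes\dots\otimes\nu_{t-1}\otimes(\mu_t-\nu_t)\otimes\mu_{t+1}\otimes\dots\otimes\mu_K.$$
The measure $\nu_1\otimes\dots\otimes\nu_{t-1}$ is bounded by the law of the history under either data set. So the total mass of the sum is at most the right-hand side of (6). Moreover, $G_i(\mathcal D_n)=\int h\,d\bigotimes_t\mu_t$ and $G_i(\mathcal D_n')\ge\int h\,d\bigotimes_t\nu_t$. This gives one direction of (6), and the other follows by symmetry.

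The likelihood $\prod_i\varphi(Y_i-f_\omega(X_i))$ is absolutely continuous in $\omega_k$. Fubini's theorem yields the absolute continuity of $\mathbb E_\omega h$ and
$$\partial_k\mathbb E_\omega h=\mathbb E_\omega\Big[h\sum_i\psi_k(X_i)s(\varepsilon_i)\Big].$$
By symmetry, $s_A(\varepsilon)$ and $(s-s_A)(\varepsilon)$ are centered. By the Cauchy-Schwarz inequality, the contribution of $s-s_A$ is at most $a(J(A)n\mathbb P^X(E_k))^{1/2}$ in absolute value.

For the contribution of $s_A$ we use the identity $1-\bar\rho=\mathbf 1_{\{i\notin S\}}+(\mathbf 1_{\{i\in S\}}-\bar\rho)$, which gives
$$(1-\bar\rho)\,\mathbb E_\omega\Big[h\sum_i\psi_k(X_i)s_A(\varepsilon_i)\Big]=\sum_i\mathbb E_\omega\big[\psi_k(X_i)s_A(\varepsilon_i)G_i(\mathcal D_n)\big]+\mathbb E_\omega[hV_k].$$
Let $\mathcal D_n'$ arise by replacing $\varepsilon_i$ with an independent copy. Subtracting $G_i(\mathcal D'_n)$ from $G_i(\mathcal D_n)$ does not change the $i$-th summand. By (6), this summand is at most $2Aa\,\mathbb E_\omega[\mathbf 1_{E_k}(X_i)\Delta_i]$ in absolute value. ∎

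*Step 1: Reduction to the derivative bound.* We claim that ordered kernels satisfy
$$\sup_\omega\sum_kB_k(\omega)\le\frac D{30}\quad\Longrightarrow\quad\int_{[0,1]^D}\mathbb P_\omega\Big(\|\hat f-f_\omega\|_1\le\frac{c_1a}{60}\Big)\,d\omega\le\frac15.\tag{7}$$
Put $\eta=1/30$ and $\hat\omega_k=\int_{E_k}\hat f\,d\mathbb P^X/\|\psi_k\|_1$. Fix all coordinates of $\omega$ except the $k$-th. For $x\in[0,1]$, Lemma 12 gives
$$\mathbb P_{\omega_k=x}(|\hat\omega_k-x|\le\eta)\le\mathbb P_{\omega_k=0}(|\hat\omega_k-x|\le\eta)+\int_0^1B_k\,d\omega_k.$$
The integral over $x$ of the first term on the right is at most $2\eta$. For uniform $\omega$, the expected fraction of indices with $|\hat\omega_k-\omega_k|\le\eta$ is therefore at most $3\eta$.

On the other hand, $\|\hat f-f_\omega\|_1\ge(c_1a/D)\sum_k|\hat\omega_k-\omega_k|$. So on the event in (7), this fraction is at least $1/2$. Markov's inequality proves (7).

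*Step 2: Proof of (a).* Choose $\rho_t=0$. Then $\mathbb E_\omega\sum_i\Delta_i\le m$ and $\sum_k|V_k|\le Aa|S|$. Also $\sum_k\mathbb P^X(E_k)^{1/2}\le\sqrt D$. Hence
$$\sum_kB_k\le a\big(3Am+\sqrt{J(A)nD}\big).$$
By (7) and the hypothesis, the right-hand side is at least $D/30$.

*Step 3: Capping the batch probabilities.* For (b), we replace the scheme by ordered kernels that obey the bound of Definition 2. Fix a point mass $\nu_0$ on the parameter space of stage $t$. For $\zeta>0$ let
$$W^\zeta_S=W_{t,S}+\zeta\,\mathrm{Ber}_{\rho_t}(S)\,\nu_0.$$
Let $w_S$ be its total mass and $\Pi_t^\zeta$ the corresponding batch-wise posterior. If $Z_t$ is the normalizing constant of $\Pi_t$, then $\mathrm{TV}(\Pi_t,\Pi_t^\zeta)\le\zeta/(Z_t+\zeta)$. With the convention $0/0=0$, define
$$\tilde\Pi_t(d\theta,S)=\min\{c\,w_S,\;T_t\,\mathrm{Ber}_{\rho_t}(S)\}\,\frac{W_S^\zeta(d\theta)}{w_S},$$
where $c=c(\theta_{<t},\mathcal D_n)$ is the smallest number for which the total mass is one. It exists because the mass is continuous in $c$, vanishes at zero and equals $T_t\ge1$ for large $c$.

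On $\{i\notin S\}$, the kernel $\tilde\Pi_t$ depends on $Y_i$ only through $c$, and it is nondecreasing in $c$. Thus the kernels $\tilde\Pi_t$ are ordered.

We have $c\ge1/(Z_t+\zeta)$, and $\tilde\Pi_t$ and $\Pi_t^\zeta$ have the same conditional law of $\theta$ given $S$. Therefore
$$\mathrm{TV}(\Pi_t^\zeta,\tilde\Pi_t)\le\sum_S\big(\Pi_t^\zeta(S)-T_t\mathrm{Ber}_{\rho_t}(S)\big)_+\le\sum_S\big(\Pi_t^\zeta(S)-Q_t(S)\big)_+\le\mathrm{TV}(\Pi_t^\zeta,Q_t).$$
Couple the kernels $\Pi_t$ and $\tilde\Pi_t$ stage by stage. Their outputs differ with probability at most
$$\frac14+2\sum_t\mathbb E_\omega\frac{\zeta}{Z_t+\zeta}.$$
By dominated convergence, the integral of this bound over $\omega$ is below $3/10$ for small $\zeta$. For such $\zeta$, the integral in (7) exceeds $1/5$ under the kernels $\tilde\Pi_t$. Their bounds $B_k$ must thus satisfy $\sup_\omega\sum_kB_k>D/30$.

*Step 4: Proof of (b).* Let $S\sim\mathrm{Ber}_\rho$ and $V=\sum_{i\in I}c_i(\mathbf 1_{\{i\in S\}}-\rho)$ with $|c_i|\le1$. For $v\in(0,1]$ we have
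$$\log\mathbb Ee^{\pm vV}\le v^2\rho|I|,\qquad\log\mathbb Ee^{v|V|}\le v\sqrt{\rho|I|}+2v^2\rho|I|.\tag{8}$$
The first bound follows from $e^x-1-x\le x^2$ for $|x|\le1$. For the second, the inequality $e^{|x|}\le|x|+e^x+e^{-x}-1$ gives
$$\mathbb Ee^{v|V|}\le v\sqrt{\rho|I|}+2e^{v^2\rho|I|}-1\le\big(1+v\sqrt{\rho|I|}\big)e^{2v^2\rho|I|}.$$

Now condition on the data and work with the kernels $\tilde\Pi_t$. Given the history, $S_t$ has density at most $T_t$ with respect to $\mathrm{Ber}_{\rho_t}$. Jensen's inequality and the first bound in (8), with $c_i=\operatorname{sign}(p_{t,i}-\rho_t)$, yield
$$v\sum_i|p_{t,i}-\rho_t|\le\log T_t+v^2n\rho_t.$$
Hence $\sum_i\Delta_i\le\kappa/v+vm$.

The union $S$ has density at most $e^\kappa$ with respect to $\mathrm{Ber}_{\bar\rho}$, and $n\bar\rho\le m$. Under $\mathrm{Ber}_{\bar\rho}$ the $V_k$ are independent, because the sets $E_k$ are disjoint. Jensen's inequality and the second bound in (8) give
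$$\mathbb E\Big[\sum_k|V_k|\Bigm|\mathcal D_n\Big]\le Aa\big(\kappa/v+\sqrt{mD}+2vm\big).$$
Since $\bar\rho\le1/2$, we obtain
$$\sum_kB_k\le2Aa\big(\sqrt{mD}+3\kappa/v+4vm\big)+a\sqrt{J(A)nD}.$$
Choose $v=\sqrt{\kappa/(m+\kappa)}$, or let $v\to0$ if $\kappa=0$. Together with Step 3 this proves (b). ∎

### 6.3 A PAC-Bayes bound and the proof of Theorem 7

Let $\Lambda_x(v)=\mathbb E[L(\varepsilon-v)\mid X=x]$. By symmetry, $\Lambda_x'(0)=0$. The function $\Lambda'_x$ is Lipschitz, and Chebyshev's inequality gives
$$\Lambda_x''(v)=\mathbb P(|\varepsilon-v|\le M\mid X=x)\in[3/4,1]\qquad\text{for almost every }|v|\le2C_f.\tag{9}$$

**Lemma 13.** *Let $h_\theta$ and $h_*$ be functions bounded by $C_f$, and let $I\subseteq[n]$ have $N\ge32M^2\lambda$ elements. Let*
$$\mathcal E_N(\theta)=\frac1N\sum_{i\in I}\xi_\theta(X_i,Y_i)+c(\theta)$$
*with deterministic $\xi_\theta$ and $c$. Suppose that $|\xi_\theta(x,y)|\le2M|h_\theta-h_*|(x)$ and*
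$$\tfrac38\|h_\theta-h_*\|^2\le\mathbb E\,\mathcal E_N(\theta)\le\tfrac12\|f_\theta-f\|^2.$$
*Then a draw $\hat\theta$ from $\hat\pi\propto e^{-\lambda\mathcal E_N}\pi$ satisfies*
$$\mathbb E\|h_{\hat\theta}-h_*\|^2\le r(\lambda),\qquad\mathbb E\,\mathrm{KL}(\hat\pi\mid\pi)\le\frac\lambda2r(\lambda),\qquad\mathbb E\|h_{\hat\theta}-h_*\|_I^2\le3r(\lambda).$$

*Proof.* We use the following consequence of the Donsker-Varadhan formula and Jensen's inequality. If $\Phi(\theta,\mathcal D_n)$ is bounded and $\mathbb Ee^{\Phi(\theta,\mathcal D_n)}\le1$ for all $\theta$, then
$$\mathbb E\,\Phi(\hat\theta,\mathcal D_n)\le\mathbb E\,\mathrm{KL}(\hat\pi\mid\pi).\tag{10}$$

Write $R(\theta)=\|h_\theta-h_*\|^2$. For $q\in\{1,2\}$ we have $|q\lambda\xi_\theta/N|\le1$. Using $e^x\le1+x+x^2$ on $[-1,1]$, we get
$$\log\mathbb Ee^{-q\lambda\mathcal E_N(\theta)}\le-\frac{3q}8\lambda R(\theta)+\frac{4M^2q^2\lambda^2}NR(\theta)\le-\frac\lambda4R(\theta).$$
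By (10),
$$\frac\lambda4\mathbb ER(\hat\theta)\le\mathbb E\big[q\lambda\mathcal E_N(\hat\theta)+\mathrm{KL}(\hat\pi\mid\pi)\big].$$
Since $\hat\pi$ minimizes $\nu\mapsto\lambda\int\mathcal E_N\,d\nu+\mathrm{KL}(\nu\mid\pi)$, we also have
$$\mathbb E\big[\lambda\mathcal E_N(\hat\theta)+\mathrm{KL}(\hat\pi\mid\pi)\big]\le\frac\lambda4r(\lambda).$$
The case $q=1$ gives the first claim. The case $q=2$ gives $0\le\lambda r(\lambda)/2-\mathbb E\,\mathrm{KL}(\hat\pi\mid\pi)$, which is the second.

Finally, $e^x\le1+2x$ on $[0,1]$ implies $\mathbb E\exp(\lambda\|h_\theta-h_*\|_I^2)\le e^{2\lambda R(\theta)}$. The third claim follows from (10) and the first two. ∎

*Proof of Theorem 7.* We have $1\le\lambda_1<4$ and $N_t\ge33M^2\lambda_t-1\ge32M^2\lambda_t$. The pilot $g=g_{t-1}$ is independent of $\mathcal D_{I_t}$, and we condition on it.

Sum (3) over $S$, using $\sum_S\prod_{i\in S}w_i=\prod_i(1+w_i)$. This shows that the $\theta$-marginal is the measure $\hat\pi$ of Lemma 13 at inverse temperature $\lambda_t$, with $h_\theta=f_\theta$, $h_*=f$ and
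$$\xi_\theta(x,y)=L(y-f_\theta(x))-L(y-f(x))-M\big(|f_\theta-g|-|f-g|\big)(x),$$
$$c(\theta)=M\big(\|f_\theta-g\|_1-\|f-g\|_1\big).$$
The terms involving $g$ cancel in $\mathbb E\,\mathcal E_N(\theta)$, so the hypotheses of the lemma follow from (9). Hence $\mathbb E\|f_{\theta_t}-f\|^2\le r(\lambda_t)$ for all $t$, which proves the first assertion.

For $x\ge1$ we have $r(\lambda/x)\le x\,r(\lambda)$. For $t\ge2$ it follows that
$$\mathbb E\|f_{\theta_t}-g_{t-1}\|_{I_t}^2\le6r(\lambda_t)+2r(\lambda_{t-1})\le14\,r(\lambda_t).\tag{11}$$
For $t=1$ the left-hand side is at most $C_f^2$.

Given $\theta_t=\theta$, the events $\{i\in S_t\}$ are independent with probabilities $p_i=1-(1-\rho_t)e^{-u_i(\theta)}$. They satisfy
$$0\le p_i-\rho_t\le(1-\rho_t)u_i(\theta),\qquad u_i(\theta)\le\frac{2M\lambda_t}{N_t}|f_\theta-g_{t-1}|(X_i)\,\mathbf 1_{\{i\in I_t\}}.\tag{12}$$
Thus $\mathbb E|S_1|\le n\rho_1+8MC_f$. For $t\ge2$,
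$$\mathbb E|S_t|-n\rho_t\le2M\lambda_t\sqrt{14\,r(\lambda_t)}\le2\sqrt{14}\,M\,2^{t-K}\lambda\sqrt{r(\lambda)}.$$
Summing over $t$ completes the proof, since $4\sqrt{14}<15$. ∎

### 6.4 Proof of Lemma 8

We use the Gumbel-max trick, see Maddison et al. (2014). For independent standard Gumbel variables $G_j$, weights $w_j>0$ and $\eta\ge0$,
$$\mathbb P\Big(\log w_j+G_j\ge\eta+\max_{l\ne j}(\log w_l+G_l)\Big)=\frac{w_j}{w_j+e^\eta\sum_{l\ne j}w_l}.\tag{13}$$
This holds because the $e^{-G_j}/w_j$ are independent exponential variables with rates $w_j$.

Generate independent standard Gumbel variables $G_t(\theta,S)$ from $U$. For a path $z=(\theta_t,S_t)_{t\le K}$ put
$$v_t(z)=\log W_{t,S_t}(\{\theta_t\}\mid\theta_{<t},\mathcal D_{S_t})+G_t(\theta_t,S_t).$$
Let $z^*$ be the path obtained by maximizing $v_1,\dots,v_K$ successively. By (13) with $\eta=0$, it has the law of the scheme. By (13) with $\eta>0$, all $K$ maxima are attained with margin at least $\eta$, except with probability at most $K\eta$.

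There are finitely many paths. The log-weights are bounded uniformly in the data, since $0\le u_i\le1$ and $\rho_t>0$. So there is a constant $\Gamma$, not depending on the data, such that $\max_{t,z}|v_t(z)|\le\Gamma$ with probability at least $1-\eta$.

For $R\ge1$, give the path $z$ the weight
$$\exp\Big(\sum_tR^{K+1-t}v_t(z)\Big).$$
This weight involves only the observations in $\bigcup_tS_t$, so it defines a batch-wise posterior. Suppose that both events above occur and that $z$ first differs from $z^*$ in stage $t$. Then the logarithm of its weight relative to $z^*$ is at most $R^{K-t}(2\Gamma K-\eta R)$.

For large $R$, not depending on the data, the path $z^*$ therefore has posterior mass at least $1-\eta$. The total variation distance is at most $(K+2)\eta$, and $\eta$ can be chosen freely. ∎

### 6.5 Proofs of Theorem 4 and Corollary 5

*Lower bounds.* Suppose that a scheme attains the radius $\delta$, and put $a=60\delta/c_1$. If $a>a_0$, then $\delta\gtrsim1$ and there is nothing to prove. Otherwise apply Theorem 6 to a cube from Assumption B, with Laplace noise of variance $\sigma^2$.

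The choice $A=0$ gives $D\lesssim na^2$, and thus $a\gtrsim\delta_n$. For $A=\sqrt2/\sigma$ we have $J(A)=0$. Then Theorem 6(a) gives $a^{-1-\gamma}\lesssim m$. For $\kappa\le m$, Theorem 6(b) gives $a^{-2-\gamma}\lesssim m$ or $a^{-1-\gamma}\lesssim\sqrt{m\kappa}$. These are the asserted bounds.

*The prior.* Let $\pi$ be proportional to $\sum_{j=0}^n2^{-j}\pi_j$, where $\pi_j$ is uniform on a $2^{-j}$-net from Assumption B. In the definition of $r(\lambda)$, take a point mass at the element closest to $f$ in a net with $2^{-j}\asymp\lambda^{-1/(2+\gamma)}$. This shows that
$$\sup_{f\in\mathcal H}r(\lambda)\lesssim\lambda^{-2/(2+\gamma)},\qquad1\le\lambda\le n.\tag{14}$$
Below, $C$ is a large constant on which the implied constants do not depend. If the target radius $\delta$ is at least one, the estimator $\hat f=0$ with the empty batch attains $C_f\delta$. So we assume $\delta<1$ and set $\lambda=\delta^{-(2+\gamma)}$.

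*Upper bound in (a).* Let $\delta=C(\delta_n+m^{-1/(1+\gamma)})$. Then $1\le\lambda\le(n-1)/(66M^2)$ for large $C$. Run the scheme (3) with $\rho_t=1/(Kn)$ on the first $n-1$ observations. By Theorem 7 and (14), it has risk $O(\delta^2)$ and batch size $O(\delta^{-1-\gamma})$.

Merge the stages by Lemma 8, using the first coordinate of $X_n$ as the seed and adding $n$ to every batch. The result is a one-stage scheme, and the batch size grows by at most two. It is therefore at most $m$ for large $C$. By Markov's inequality, the scheme attains a radius of order $\delta$.

*Upper bound in (b), first term.* For bounded $m$ the rate $m^{-1/(2+\gamma)}$ is trivial, so let $m\ge64M^2$. Take $W_S=\mathrm{Ber}_{m/n}(S)\hat\pi_S$, where $\hat\pi_S$ is the Gibbs-posterior for the Huber risk of $\mathcal D_S$ at inverse temperature $|S|/(32M^2)$. This target is its own blind implementation with $T=1$. We have $|S|\ge m/2$ with probability at least $3/4$. Lemma 13 and (14) then give the rate $m^{-1/(2+\gamma)}$.

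*Upper bound in (b), second term.* It remains to treat $\kappa\ge m^{\gamma/(2+\gamma)}$. Let $\delta=C(\delta_n+(m\kappa)^{-1/(2+2\gamma)})$ and write $j=K-t$. Use the scheme (3) with
$$\rho_t=\frac m{2n(j+1)^2},$$
so that $n\sum_t\rho_t\le m$. By Theorem 7 it attains a radius of order $\delta$. We construct an accurate blind implementation.

Let $P_t=\pi\otimes\mathrm{Ber}_{\rho_t}$. The divergence between Bernoulli laws with parameters $p_i$ and $\rho_t$ is at most $(p_i-\rho_t)^2/(\rho_t(1-\rho_t))$. The chain rule, Lemma 13 and (12) give
$$\mathbb E\,\mathrm{KL}(\Pi_t\mid P_t)\le\frac{\lambda_t}2r(\lambda_t)+\frac{4M^2\lambda_t^2}{N_t\rho_t}\,\mathbb E\|f_{\theta_t}-g_{t-1}\|_{I_t}^2.$$
Insert (11), (14) and $N_t\ge2^{-j-2}n$. For a constant $C_2$ we obtain
$$1+\mathbb E\,\mathrm{KL}(\Pi_t\mid P_t)\le k_t:=C_2\Big(4^{-j\gamma/(2+\gamma)}\delta^{-\gamma}+(j+1)^22^{-j}\frac{\delta^{-2-2\gamma}}m\Big).$$

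Let $Q_t$ be the law of the $T_t$-th state of the independence MH sampler with initial and proposal law $P_t$. Put $w=d\Pi_t/dP_t$ and $y=\Pi_t(w>\Gamma)$ for some $\Gamma>1$. As in Corcoran & Tweedie (2002), couple this chain with a stationary one through common proposals and acceptance variables.

If the chain with the larger weight accepts, so does the other, and they meet. If it rejects, its weight remains the larger one. When both initial weights are at most $\Gamma$, each step thus leads to a meeting with probability at least $\int(1\wedge w/\Gamma)\,dP_t\ge(1-y)/\Gamma$. Using $P_t(w>\Gamma)\le1/\Gamma$, we get
$$\mathrm{TV}(Q_t,\Pi_t)\le\frac1\Gamma+2y+e^{-(T_t-1)/(2\Gamma)},$$
where the bound is trivial if $y>1/2$.

Since $\int(\log w)_-\,d\Pi_t\le1$, Markov's inequality gives $\mathbb Ey\le k_t/\log\Gamma$. Choose $\log\Gamma=32(j+1)^2k_t$ and $T_t=1+\lceil2\Gamma^2\rceil$. Then $\mathbb E\,\mathrm{TV}(Q_t,\Pi_t)\le1/(8(j+1)^2)$, so the implementation is accurate. Finally,
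$$\sum_t\log T_t\lesssim\delta^{-\gamma}+\delta^{-2-2\gamma}/m\le2C^{-\gamma}\kappa,$$
where we used $\kappa\ge m^{\gamma/(2+\gamma)}$. For large $C$ the budget is met. ∎

*Proof of Corollary 5.* Take a cube of height $a=60C\delta_n/c_1$. Then $D\gtrsim n\delta_n^2$, so $D/(30a)\ge3c'\sqrt{nD}$ for some $c'>0$. Fix $A>0$ with $\sqrt{J(A)}\le c'$.

For the worst-case batch size $m$, Theorem 6(a) gives $m\gtrsim\sqrt{nD}\gtrsim n\delta_n$. If $\rho\le1/2$ and $2A\sqrt\rho\le c'$, Theorem 6(b) gives $\kappa(n\rho+\kappa)\gtrsim nD\gtrsim n^2\delta_n^2$. This implies (b). ∎

### 6.6 Proof of Theorem 9

We have $C_f\le b_1<2C_f$ and $\lambda_1\ge1$, so again $N_t\ge32M^2\lambda_t$. Condition on $g_{t-1}$ and let $h_*$ be the projection of $f$ onto $[g_{t-1}-b_t,g_{t-1}+b_t]$. By induction, $h_\theta$ and $h_*$ are bounded by $C_f$. The $\theta$-marginal of (4) is the measure $\hat\pi$ of Lemma 13 with $c=0$ and
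$$\xi_\theta(x,y)=L(y-h_\theta(x))-L(y-h_*(x)).$$

We check the hypotheses of the lemma. The value $h_*(x)$ lies between $f(x)$ and $h_\theta(x)$. So (9) gives $\mathbb E[\xi_\theta\mid X=x]\ge\frac38(h_\theta-h_*)^2(x)$. If $h_\theta(x)\ne h_*(x)$, then $h_\theta(x)$ lies between $f(x)$ and $f_\theta(x)$. So (9) also gives $\mathbb E[\xi_\theta\mid X=x]\le\frac12(f_\theta-f)^2(x)$. Lemma 13 yields
$$\mathbb E\|g_t-h_*\|^2\le r(\lambda_t)\le2^{K-t}r(\lambda).$$

Put $b_{K+1}=b/2$ and $v_t=\mathbb E\|(|g_t-f|-b_{t+1})_+\|_1$, so that $v_0=0$. We have $|h_*-f|=(|g_{t-1}-f|-b_t)_+$. Together with $(x-b_{t+1})_+\le x^2/(4b_{t+1})$ this gives
$$v_t\le v_{t-1}+\frac{\mathbb E\|g_t-h_*\|^2}{4b_{t+1}}\le v_{t-1}+\frac{r(\lambda)}{2b}.$$
The risk bound follows from $\mathbb E\|g_K-f\|_1\le b/2+v_K$.

For $i\in I_t$ we have $M\lambda b\le N_tu_i(\theta)\le3M\lambda b$. Steps 1 and 2 of Algorithm 1 therefore draw $S$ exactly from its conditional law $P_\theta$ given $\theta$. They read $N_t\bar p\le3M\lambda b$ observations on average. Step 3 is an MH update of $\theta$ given $S$, so $\Pi_t$ is invariant.

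Let $R$ be the full-data MH ratio. The averaged acceptance probability is
$$\sum_S\min\{P_\theta(S),R\,P_{\theta'}(S)\}\ge(1\wedge R)\big(1-\mathrm{TV}(P_\theta,P_{\theta'})\big).$$
Under $P_\theta$, the batch has the law of the support of independent Poisson variables with means $u_i(\theta)$. Hence
$$\mathrm{KL}(P_\theta\mid P_{\theta'})\le\sum_{i\in I_t}\frac{(u_i(\theta)-u_i(\theta'))^2}{u_i(\theta')}\le\frac{M\lambda}b\|f_\theta-f_{\theta'}\|_{I_t}^2\le\frac12.$$
Pinsker's inequality gives $\mathrm{TV}(P_\theta,P_{\theta'})\le1/2$. ∎

### 6.7 Proofs for Section 4

*Proof of Lemma 10.* A ball of $\beta$-Hölder functions of $t$ variables has supremum-norm entropy $O(\delta^{-t/\beta})$ (Kolmogorov & Tikhomirov, 1959). By Schmidt-Hieber (2020, Lemma 3), after rescaling the layers to unit cubes, perturbing the layers $F_i$ by $\eta_i$ changes the composition by $O(\sum_i\eta_i^{\beta_i^*/\beta_i})$. Choosing $\eta_i\asymp\delta^{\beta_i/\beta_i^*}$ proves (a).

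For (b) we follow the proof of Theorem 3 in Schmidt-Hieber (2020). Let $i$ attain the maximum defining $\gamma$, and set $q=\beta_i^*/\beta_i$ and $k=\lceil a^{-1/\beta_i^*}\rceil$. Fix a nonzero smooth function $0\le\chi\le1$, supported in $(0,1)^{t_i}$, with sufficiently small Hölder norm. Put
$$\chi_z(x)=k^{-\beta_i}\chi(kx-z),\qquad z\in\{0,\dots,k-1\}^{t_i}.$$
Let the layers before $F_i$ pass on the first $t_i$ coordinates. Let the first component of $F_i$ be $\sum_z\omega_z^{1/q}\chi_z$. Let each later layer $F_l$ raise its first argument to the power $\beta_l\wedge1$, and set all other components to zero.

The composition is $\sum_z\omega_z\chi_z^q$. This is a cube of height $a$ and dimension $k^{t_i}\ge a^{-\gamma}$, with a constant independent of $a$. Hölder balls are the case of one layer. ∎

*Proof of Corollary 11.* By (5) we have $r(\lambda)\lesssim\bar\delta_n^2$. The upper bounds follow from Theorems 7 and 9, with $K\lesssim\log n$. By Theorem 4(a), a radius of order $\bar\delta_n$ requires $m\gtrsim\bar\delta_n^{-1-\gamma}=n\bar\delta_n/(\log n)^3$. ∎
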